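# Testing the optimality of a weighted matching in parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmentation problem for perfect matchings is: given a weighted graph and a perfect matching, find a cheaper perfect matching or assert that there is none. Eisenbrand, Rinaldi and Ventura showed how to solve it in polynomial time by primal separation.

We show that, for arbitrary graphs and integer weights written in binary, this problem is in $\mathrm{AC}^1$. That is, it can be solved deterministically in logarithmic parallel time with polynomially many processors. The same holds for augmentation of $T$-joins and of general matchings, and for shortest paths in undirected graphs without negative circuits. If the given perfect matching is optimal, the tight odd cuts that prove this are found within the same bounds, although primal separation itself is P-complete. As a consequence, one can decide in $\mathrm{NC}^2$ whether a graph has exactly one perfect matching, which answers a question of Lovász.

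## 1. Introduction

Linear programming duality makes optimality a local matter: to prove that a vertex $\bar x$ of a polytope is optimal, one needs only inequalities that are tight at $\bar x$. Padberg and Hong [18] built a cutting plane method on this fact. Its subroutine, *primal separation*, asks for a valid inequality that is tight at $\bar x$ and cuts off a second point $x^*$.

Eisenbrand, Rinaldi and Ventura [6] proved that, for 0/1 polytopes, primal separation is polynomial time equivalent to separation, optimization and augmentation. Their main example is the perfect matching polytope. There the relevant inequalities come from the odd cuts that meet the given matching in exactly one edge. We call these the *primal cuts*. Later work has added further equivalent problems [20] and further separation algorithms [2, 15]. Compact linear programs for the optimality test are given in [1, 27].

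Behind this work lies the expectation that a problem becomes easier once a solution is at hand. Polynomial time equivalence cannot measure such a gain, and the authors of [6] point out that their examples gain in simplicity but not in asymptotic complexity.

Parallel time is a finer measure. In a bipartite graph, testing a perfect matching for optimality means looking for a negative cycle in a digraph. Repeated squaring does this in a logarithmic number of rounds, however large the weights are. No comparable algorithm is known for finding an optimal matching with binary weights.

In a nonbipartite graph the test leads to negative circuits in an *undirected* graph. Repeated squaring then fails, since a subpath of a shortest path need not be shortest; see Sebő's survey [22] for this setting. To our knowledge, the only earlier algorithms with polylogarithmic parallel time ignore the given matching and solve the problem from scratch with determinants. They need the weights in unary. They also need either randomness [12, 16] or quasi-polynomially many processors [25].

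We prove the following results. All weights are integers written in binary.

**Theorem 1.** *Given a weighted graph on $n$ nodes and a perfect matching $M$, one can compute in $\mathrm{AC}^1$ either a cheaper perfect matching, or at most $2n$ primal cuts with multipliers that prove $M$ optimal.*

**Theorem 2.** *Given a weighted undirected graph, one can compute in $\mathrm{AC}^1$ either a circuit of negative weight, or a shortest path between every two nodes of the same component.*

These results are of interest even without weights. Lovász asked whether one can test in NC that a graph has a unique perfect matching. Kozen, Vazirani and Vazirani [13] recorded the question in 1985 and settled it for bipartite graphs; see also [11]. For general graphs, the matching can be found in NC if it is promised to be unique [19], and the obstacle has been to check the promise. Nguyễn [17] met the same obstacle in the correctness problem for proof nets and obtained a quasi-NC bound. We show that the answer to Lovász's question is yes (Corollary 2).

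Our algorithm uses primal cuts only in its analysis. They induce a system of noncrossing chords on a shortest path. The main observation (Lemma 5) is that a part of the path enclosed by one or two chords is itself an optimal join, once at most four edges are deleted from the graph. There are only polynomially many subproblems of this kind.

The other ingredients are classical. The cut packings are those of Edmonds and Johnson [5] and Seymour [23], and their relation to distances is due to Sebő [21]. We balance the recursion in the way that is used to evaluate arithmetic expressions in parallel [3, 26].

In the second part of the paper we extend the augmentation algorithm to general matchings and derive further consequences. We also observe that primal separation for perfect matchings is P-complete. So, unless $\mathrm P=\mathrm{NC}$, it is easier in parallel to produce a whole proof of optimality than to separate one given point.

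We do not place the optimization problem itself in NC. The number of processors is a polynomial of high degree, which we make no attempt to reduce.

## 2. Preliminaries and notation

A graph $G=(V,E)$ is undirected and has $n$ nodes and $m$ edges. It may have parallel edges but no loops. Paths and circuits do not repeat nodes and are identified with their edge sets. For $S\subseteq V$, the cut $\delta(S)$ consists of the edges with exactly one end in $S$. Two sets $S,S'\subseteq V$ *cross* if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $V\setminus(S\cup S')$ are all nonempty. A family is *cross-free* if no two of its members cross.

For $R\subseteq E$, let $\operatorname{odd}(R)$ be the set of nodes of odd degree in $R$. We call $R$ a *$T$-join* if $\operatorname{odd}(R)=T$, and *Eulerian* if $\operatorname{odd}(R)=\emptyset$. An Eulerian set is a disjoint union of circuits and meets every cut in an even number of edges.

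For $w\in\mathbb Z^E$ we write $w(R)=\sum_{e\in R}w_e$ and $\|w\|=\sum_{e\in E}|w_e|$. The weights $w$ are *conservative* if no circuit has negative weight. We minimize throughout.

A problem is in $\mathrm{AC}^1$ if it is solved by logspace-uniform Boolean circuits of unbounded fan-in, polynomial size and logarithmic depth. This corresponds to logarithmic time on a CRCW PRAM with polynomially many processors [24], and $\mathrm{AC}^1\subseteq\mathrm{NC}^2$. Two integers can be added or compared in constant depth. By making all comparisons at once, the least of polynomially many integers is also found in constant depth. Sorting, iterated addition and connected components are in $\mathrm{AC}^1$.

Given numbers $y_S\ge0$ on node sets, the *load* of an edge $e$ is
$$y(e)=\sum_{S:\,e\in\delta(S)}y_S .$$
We use the following theorem of Edmonds and Johnson [5]. If $c\ge0$ and a $T$-join exists, then the minimum $c$-weight of a $T$-join equals the maximum of $\sum_S y_S$. The maximum is over all $y\ge0$ that are supported on sets with $|S\cap T|$ odd and satisfy $y(e)\le c_e$ for all $e$.

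A *certificate* for $w$ is a family $\mathcal S$ of node sets with numbers $y_S>0$ such that:

- **(C1)** for each $S\in\mathcal S$, the cut $\delta(S)$ contains exactly one edge of negative weight, denoted $\beta(S)$;
- **(C2)** $y(e)\le|w_e|$ for every edge $e$, with equality if $w_e<0$.

An edge with $y(e)=|w_e|$ is *saturated*. The next lemma is standard, and we include its short proof.

**Lemma 1.** *Conservative weights have a cross-free certificate.*

*Proof.* Let $N$ be the set of negative edges and let $T=\operatorname{odd}(N)$. Every $T$-join $J$ satisfies $|w|(J)-|w|(N)=w(J\triangle N)\ge0$. So $N$ is a minimum $T$-join for the weights $|w|$. An optimal $y$ in the theorem of Edmonds and Johnson therefore satisfies
$$\sum_S y_S=|w|(N)\ \ge\ \sum_{e\in N}y(e)=\sum_S y_S\,|N\cap\delta(S)|\ \ge\ \sum_S y_S .$$
Equality holds throughout, which gives (C1) and (C2) for the support of $y$.

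Among the optimal $y$, choose one that minimizes $\sum_S y_S|S||V\setminus S|$. Suppose that two sets $S,S'$ in its support cross. In one of the pairs $(S\cap S',\,S\cup S')$ and $(S\setminus S',\,S'\setminus S)$, both sets meet $T$ in an odd number of nodes. Decrease $y$ slightly on $S$ and $S'$, and increase it by the same amount on this pair. No load increases, and the minimized quantity strictly decreases. This is a contradiction. □

## 3. Augmentation, negative circuits, and shortest paths

We now state four problems and reduce the first three to the last.

> MATCHING AUGMENTATION (M-AUG)
> Given $G$, $c\in\mathbb Z^E$ and a perfect matching $M$, find a perfect matching $M'$ with $c(M')<c(M)$ or assert that there is none.

> JOIN AUGMENTATION (J-AUG)
> Given $G$, $c\in\mathbb Z^E$ and a $T$-join $J$, find a $T$-join $J'$ with $c(J')<c(J)$ or assert that there is none.

> NEGATIVE CIRCUIT (NEG)
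> Given $G$ and $w\in\mathbb Z^E$, find a circuit of negative weight or assert that $w$ is conservative.

> CONSERVATIVE SHORTEST PATHS (PATH)
> Given $G$ and conservative $w\in\mathbb Z^E$, find a shortest path between every two nodes of the same component.

The first reduction is well known. For joins it goes back to Guan [9].

**Lemma 2.** *If NEG is in $\mathrm{AC}^1$, then so are J-AUG and M-AUG.*

*Proof.* For J-AUG, let $w$ arise from $c$ by changing the signs on $J$. The $T$-joins are the sets $J\triangle Z$ with $Z$ Eulerian, and $c(J\triangle Z)=c(J)+w(Z)$. So $J$ is optimal if $w$ is conservative, and otherwise any negative circuit improves it.

For M-AUG, let $K=2\|c\|+1$ and set
$$w_e=c_e+K\quad(e\notin M),\qquad w_e=-c_e-K\quad(e\in M).\tag{1}$$
A circuit has at most half of its edges in $M$, and exactly half if and only if it is alternating. Hence
$$w(C)=c(M\triangle C)-c(M)\le\|c\|\ \text{ if $C$ is alternating},\qquad w(C)>\|c\|\ \text{ otherwise}.\tag{2}$$
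Two perfect matchings differ by disjoint alternating circuits. So $M$ is optimal if $w$ is conservative, and otherwise any negative circuit improves it. □

**Lemma 3.** *If PATH is in $\mathrm{AC}^1$, then so is NEG.*

*Proof.* Number the edges $f_1,\dots,f_m$, and let $G_j$ be the subgraph with edges $f_1,\dots,f_j$. For all $j$ in parallel, run the PATH algorithm on $G_{j-1}$, whether or not its weights are conservative. Check whether the output for the two ends of $f_j$ is a path $P_j$ of $G_{j-1}$ between them with $w(P_j)+w_{f_j}<0$. If so, $P_j\cup\{f_j\}$ is a negative circuit.

Suppose that $w$ is not conservative, and let $j$ be least such that $G_j$ has a negative circuit. That circuit contains $f_j$, and the weights of $G_{j-1}$ are conservative. So the check succeeds for this $j$. □

It remains to solve PATH, which we do in the next section.

## 4. Shortest paths in logarithmically many rounds

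Consider a triangle with $w_{av}=w_{ab}=1$ and $w_{vb}=-1$. The shortest path from $a$ to $b$ passes through $v$, but its first edge is not a shortest path from $a$ to $v$. It becomes one when the edge $vb$ is deleted. This suggests the following definition.

Let $F\subseteq E$. A set $R\subseteq E\setminus F$ is *$F$-optimal* if $w(R)\le w(R')$ for every $R'\subseteq E\setminus F$ with $\operatorname{odd}(R')=\operatorname{odd}(R)$.

### 4.1. Circuits of weight zero

In this subsection $w$ is conservative, $(\mathcal S,y)$ is a cross-free certificate, and $C$ is a circuit with $w(C)=0$.

**Lemma 4.** *Every edge of $C$ is saturated. For each $S\in\mathcal S$, the set $C\cap\delta(S)$ is empty or consists of $\beta(S)$ and one other edge.*

*Proof.* By (C1) and (C2),
$$0=w(C)=\sum_{e\in C}\bigl(|w_e|-y(e)\bigr)+\sum_{S\in\mathcal S}y_S\bigl(|C\cap\delta(S)|-2\,|C\cap\{\beta(S)\}|\bigr).$$
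Every term is nonnegative, because $|C\cap\delta(S)|$ is even. So every term is zero. □

We call the two-element sets $C\cap\delta(S)$, $S\in\mathcal S$, the *links* of $C$.

Two links never interleave on $C$. Indeed, suppose that four distinct edges $e,e',f,f'$ occur in this cyclic order, with $\{e,f\}=C\cap\delta(S)$ and $\{e',f'\}=C\cap\delta(S')$. Deleting them splits the nodes of $C$ into four nonempty arcs. One arc lies in each of $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $V\setminus(S\cup S')$, so $S$ and $S'$ cross.

The next lemma is the key step.

**Lemma 5.** *Let $R$ and $F$ be disjoint subsets of $C$. If no link has one edge in $R$ and the other in $C\setminus(R\cup F)$, then $R$ is $F$-optimal.*

*Proof.* Let $N$ be the set of negative edges. Put $\sigma_e=-1$ for $e\in N\triangle R$ and $\sigma_e=1$ otherwise.

We claim that, for each $S\in\mathcal S$, at most one edge of $\delta(S)\setminus F$ has $\sigma_e=-1$. If $\delta(S)$ misses $C$, the only such edge is $\beta(S)$. Otherwise $C\cap\delta(S)=\{\beta(S),f\}$, and no other edge of $\delta(S)$ lies in $N\cup R$. Both $\beta(S)$ and $f$ lie in $N\triangle R$ only if $f\in R$ and $\beta(S)\notin R$. In that case the hypothesis gives $\beta(S)\in F$. This proves the claim.

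Now let $R'\subseteq E\setminus F$ with $\operatorname{odd}(R')=\operatorname{odd}(R)$. The set $Z=R\triangle R'$ is Eulerian and avoids $F$. The edges with $\sigma_e=-1$ lie in $N\cup C$, so they are saturated. Therefore
$$w(R')-w(R)=\sum_{e\in Z}\sigma_e|w_e|\ \ge\ \sum_{e\in Z}\sigma_e\,y(e)=\sum_{S\in\mathcal S}y_S\sum_{e\in Z\cap\delta(S)}\sigma_e .$$
Each inner sum has an even number of terms $\pm1$, of which at most one is $-1$. So each inner sum is nonnegative. □

### 4.2. The pieces of a shortest path

Let $w$ be conservative. Let $P$ be a shortest path between distinct nodes $a$ and $b$, with edges $e_1,\dots,e_\ell$ in this order. Add a new node $\rho$, an edge $e_0=\rho a$ of weight $0$, and an edge $e_{\ell+1}=b\rho$ of weight $-w(P)$. The enlarged graph has conservative weights, and $C=\{e_0,\dots,e_{\ell+1}\}$ is a circuit of weight zero. Fix a cross-free certificate for the enlarged graph.

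Take a convex polygon with corners $0,\dots,\ell+1$. Draw the segment from $i$ to $j$ whenever $\{e_i,e_j\}$ is a link. These segments do not cross, so they extend to a triangulation of the polygon. We call the sides and diagonals of this triangulation its *chords*, and write them as pairs $(i,j)$ with $i<j$.

For each chord $r=(i,j)$ with $j>i+1$, there is a unique $h$ with $i<h<j$ such that $(i,h)$ and $(h,j)$ are chords. We call these two chords the *children* of $r$ and put $D(r)=\{e_i,e_h,e_j\}$. In this way the chords form a binary tree with root $(0,\ell+1)$. Every chord counts as a descendant of itself.

Let $p=(i,j)$ be a chord and let $q=(k,l)$ be a descendant of $p$. The *pieces* of $P$ and their *boundaries* are
$$\begin{aligned}R(p)&=\{e_t\mid i<t<j\},&F(p)&=\{e_i,e_j\},\\ R(p,q)&=\{e_t\mid i<t<k\ \text{ or }\ l<t<j\},&F(p,q)&=\{e_i,e_j,e_k,e_l\}.\end{aligned}$$

**Lemma 6.** *If $R$ is a piece with boundary $F$, then $|\operatorname{odd}(R)|\le4$ and $R$ is $(F\cap E)$-optimal in $G$.*

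*Proof.* A piece consists of at most two subpaths of $P$, which gives the first claim. A link between $R$ and $C\setminus(R\cup F)$ would cross the chord $p$ or the chord $q$. This is impossible in a triangulation. By Lemma 5, $R$ is $F$-optimal in the enlarged graph, and hence $(F\cap E)$-optimal in $G$. □

Pieces decompose into smaller pieces. Let $r$ be a descendant of $p$ with children $r_1$ and $r_2$, in either order. Comparing the ranges of indices gives
$$R(p)=R(p,r)\ \dot\cup\ R(r_1)\ \dot\cup\ R(r_2)\ \dot\cup\ \bigl(D(r)\cap R(p)\bigr).\tag{3}$$
If $q=(k,l)$ is a descendant of $r_1$, removing $e_k,\dots,e_l$ from both sides gives
$$R(p,q)=R(p,r)\ \dot\cup\ R(r_1,q)\ \dot\cup\ R(r_2)\ \dot\cup\ \bigl(D(r)\cap R(p,q)\bigr).\tag{4}$$

### 4.3. The algorithm

We first remove ties. Replace the weight $w_{f_j}$ of the $j$-th edge by $2^m w_{f_j}+2^{j-1}$. The new weights are conservative, they preserve all strict inequalities between weights of edge sets, and they give distinct edge sets distinct weights. From now on $w$ denotes the new weights, and the pieces are defined with respect to them.

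A *key* is a pair $(U,F)$ with $U\subseteq V$, $F\subseteq E$ and $|U|,|F|\le4$. An edge set $R$ *fits* this key if $\operatorname{odd}(R)=U$ and $R\cap F=\emptyset$. The algorithm keeps a table that holds, for each key, either nothing or one edge set that fits the key.

1. Enter the empty set for every key with $U=\emptyset$.
2. Repeat the following round $2\lceil\log_2n\rceil$ times.
   - Form all *candidates*. These are the unions $R_1\cup R_2\cup R_3\cup A$ of pairwise disjoint sets, where $R_1,R_2,R_3$ are entries of the table and $A$ consists of at most three edges.
   - For each key, enter the lightest candidate that fits it, if there is one.
3. For distinct nodes $a,b$, output the entry of the key $(\{a,b\},\emptyset)$.

The algorithm knows neither the certificate nor the triangulation. Both may be different for different pairs $a,b$.

**Lemma 7.** *If $a$ and $b$ lie in the same component, the algorithm outputs the shortest path $P$ between them.*

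*Proof.* Assign to a piece $R$ with boundary $F$ the key $(\operatorname{odd}(R),F\cap E)$. By Lemma 6 and the absence of ties, $R$ is strictly lighter than every other set that fits this key. Every entry is a candidate in the next round. So, once $R$ is a candidate, it is entered and stays in the table.

For a chord $p=(i,j)$ put $s(p)=j-i-1$. A chord $r$ with children $r_1,r_2$ has $s(r)=s(r_1)+s(r_2)+1$. Define the *size* of $R(p)$ to be $s(p)$, and the size of $R(p,q)$ to be $s(p)-s(q)$. We show by induction on $d$ that all pieces of size less than $2^d$ are in the table after $2d$ rounds.

A piece of size zero is empty, so the claim holds for $d=0$. Assume it for $d$.

Consider a piece $R(p)$ with $2^d\le s(p)<2^{d+1}$. Let $r$ be a lowest descendant of $p$ with $s(r)\ge2^d$. Its children satisfy $s(r_1),s(r_2)<2^d$, and $s(p)-s(r)<2^d$. So the three pieces on the right of (3) are in the table after $2d$ rounds. Hence $R(p)$ is in the table after $2d+1$ rounds.

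Now consider a piece $R(p,q)$ with $2^d\le s(p)-s(q)<2^{d+1}$. On the tree path from $p$ down to $q$, let $r$ be the last chord with $s(p)-s(r)<2^d$. Then $r\ne q$. Let $r_1$ be the next chord on this path and $r_2$ the other child of $r$. Since $s(p)-s(r_1)\ge2^d$, we have $s(r_1)-s(q)<2^d$. So $R(p,r)$ and $R(r_1,q)$ are in the table after $2d$ rounds. Moreover
$$s(r_2)=s(r)-s(r_1)-1<s(p)-s(q)<2^{d+1},$$
so $R(r_2)$ is in the table after $2d+1$ rounds. By (4), $R(p,q)$ is in the table after $2d+2$ rounds. This completes the induction.

Finally, $P$ is the piece of the root $(0,\ell+1)$. Its size is $\ell<n$, and its key is $(\{a,b\},\emptyset)$. □

**Theorem 3.** *The problems PATH, NEG, J-AUG and M-AUG are in $\mathrm{AC}^1$.*

*Proof.* By Lemmas 2, 3 and 7, it suffices to carry out one round in constant depth and polynomial size. Store each entry as an incidence vector together with its weight.

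There are polynomially many choices of three keys and a set $A$, and we treat them all in parallel. Disjointness, and avoidance of a set $F$, are tested on the incidence vectors in constant depth. For a disjoint union, the set of odd nodes is the symmetric difference of three sets $U$ and the end pairs of at most three edges. Its weight is a sum of at most six known integers. Both are computed in constant depth. The lightest candidate that fits a key is then selected by making all comparisons at once. □

In particular, Theorem 2 is proved.

## 5. Primal cuts for matching polytopes

### 5.1. Proofs of optimality

We now compute a certificate. Sebő [21] showed that one can be read off from the distances to a fixed root. We derive the weighted form that we need from Lemmas 1 and 4.

Let $G$ be connected, let $w$ be conservative, and fix a node $r$. Let $\lambda(v)$ be the weight of a shortest path from $r$ to $v$, with $\lambda(r)=0$. Put $L=3\|w\|+1$ and
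$$h(v)=L-\lambda(v)\quad(v\in V),\qquad h(e)=\tfrac12\bigl(h(u)+h(v)-|w_e|\bigr)\quad(e=uv\in E).$$
For real $t>0$, let $H_t$ consist of the nodes and edges on which $h\ge t$. Let $y_S$ be the measure of the set of those $t$ for which $S$ is the node set of a component of $H_t$.

**Lemma 8.** *Each $H_t$ is a subgraph of $G$. The sets $S$ with $r\notin S$ and $y_S>0$ form a laminar certificate for $w$.*

*Proof.* Add a node $\rho$, an edge $g=\rho r$ of weight $-L$, and for every $v\in V$ an edge $g_v=\rho v$ of weight $h(v)>0$. A circuit through two edges $g_u,g_v$ has weight at least $2L-3\|w\|>0$. A circuit through $g$ and $g_v$ has weight at least $-L+\lambda(v)+h(v)=0$, and some such circuit $C_v$ has weight zero. So the enlarged weights are conservative.

Take a cross-free certificate $(\mathcal S,z)$ for them. Replacing sets by their complements, we may assume that no set contains $\rho$. Then $\mathcal S$ is laminar. By Lemma 4, each edge $g_v$ is saturated, that is,
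$$\sum_{S\ni v}z_S=h(v).$$
For $S\in\mathcal S$, let $\alpha_S$ be the sum of $z_{S'}$ over all $S'\in\mathcal S$ with $S'\supsetneq S$, and put $I_S=(\alpha_S,\alpha_S+z_S]$. The intervals of the sets that contain $v$ partition $(0,h(v)]$. Hence, for each $t>0$, the sets $S$ with $t\in I_S$ partition the nodes of $H_t$.

Let $e=uv\in E$. The intervals of the sets that contain both $u$ and $v$ partition $(0,\mu(e)]$, where
$$\mu(e)=\tfrac12\bigl(h(u)+h(v)-z(e)\bigr)\ \ge\ h(e),$$
with equality if $e$ is saturated. So each edge of $H_t$ has both ends in one class of the partition.

Conversely, let $t\in I_S$ and $v\in S$. By Lemma 4, $C_v$ meets $\delta(S)$ exactly in $g_v$ and $\beta(S)$. So it contains a path inside $S$ from $v$ to the end of $\beta(S)$ in $S$. The edges of this path are saturated and thus satisfy $h(e)=\mu(e)\ge t$. Hence $S$ is connected in $H_t$. It follows that $y=z$.

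If $r\in S$, then $\beta(S)=g$, and $\delta(S)$ contains no negative edge of $G$. If $r\notin S$, then $\beta(S)\in E$. Dropping the sets that contain $r$ therefore leaves a certificate for $w$. □

*Proof of Theorem 1.* By Theorem 3 we find a cheaper perfect matching if there is one. Otherwise the weights (1) are conservative, and their negative edges are exactly the edges of $M$.

In each component of $G$, compute $\lambda$ by Theorem 3. The graph $H_t$ changes at no more than $n+m$ values of $t$. So sorting and computing components yields the certificate of Lemma 8 in $\mathrm{AC}^1$. It is laminar, so it has at most $2n$ sets. By (C1), each of its cuts meets $M$ exactly once. Hence each $|S|$ is odd, and $\delta(S)$ is a primal cut.

Let $x\ge0$ satisfy the degree equations $x(\delta(v))=1$ and the inequalities $x(\delta(S))\ge1$ for these sets. Since $|w_e|=c_e+K$, condition (C2) gives
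$$c^Tx+\frac{Kn}2=\sum_{e\in E}|w_e|\,x_e\ \ge\ \sum_S y_S\,x(\delta(S))\ \ge\ \sum_S y_S=c(M)+\frac{Kn}2 .$$
This is the required proof of optimality. □

### 5.2. Primal separation

The algorithm above never separates a point. In parallel it could hardly afford to, because the maximum flow computations in the separation algorithm of [6] are inherent in the problem.

**Proposition 1.** *Given a perfect matching $M$ and a rational point $x^*$ written in binary, it is P-complete to decide whether some valid inequality for the perfect matching polytope is tight at $\chi^M$ and violated by $x^*$.*

*Proof.* The problem is in P by [6]. By Edmonds's description of the polytope [4], if $x^*\ge0$ satisfies the degree equations, then the answer is yes exactly when some primal cut has $x^*$-value less than $1$.

It is P-complete under logspace reductions to decide whether a directed network with binary capacities has an $(s,t)$-cut of capacity less than a given positive integer [7, 14]. The same holds for undirected networks, by a well-known substitution. Replace each arc $(u,v)$ by edges $sv$, $vu$, $ut$ of the same capacity, discarding loops. The capacity of each $(s,t)$-cut becomes twice its old capacity plus the sum of all old capacities.

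So let an undirected network with capacities $\kappa$ and a bound $f>0$ be given. Take two copies $v,v'$ of each node and two further nodes $p,q$. Let $M$ consist of $pq$ and all edges $vv'$. The remaining edges and their values are as follows.

- For each edge $uv$ of the network, the edges $uv$ and $u'v'$ get the value $\varepsilon\kappa_{uv}$.
- The edges $ps$, $ps'$, $qt$, $qt'$ get the value $\varepsilon f$.

Here $\varepsilon$ is a power of $\frac12$, small enough that these values add up to at most $1$ at every node. The two ends of an edge of $M$ have equal sums. We can therefore give the edges of $M$ nonnegative values so that the degree equations hold. This defines $x^*$.

Consider a primal cut whose matching edge is $vv'$. The other edges at $v$ and $v'$ come in pairs of equal value, and the cut contains exactly one edge of each pair. So its value is at least $1$.

A primal cut whose matching edge is $pq$ has a side consisting of $p$ and both copies of a node set $X$. Its value is
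$$1-2\varepsilon f+2\varepsilon\bigl(\kappa(\delta(X))+f\,|\{s\}\setminus X|+f\,|\{t\}\cap X|\bigr).$$
This is less than $1$ exactly when $s\in X$, $t\notin X$ and $\kappa(\delta(X))<f$. □

### 5.3. General matchings

A *general matching* is an integral solution of
$$a_v\le x(\delta(v))\le b_v\quad(v\in V),\qquad 0\le x_e\le u_e\quad(e\in E).$$
The data are integers written in binary, and $u_e=\infty$ is allowed.

**Proposition 2.** *Given a general matching $\bar x$ and $c\in\mathbb Z^E$, one can find a cheaper general matching, or assert that there is none, in $\mathrm{AC}^1$.*

*Proof.* Add a node $z$ and, for each $v\in V$, a slack edge $vz$ of cost $0$ and capacity $b_v-a_v$. The degree constraints become $x(\delta(v))=b_v$ for $v\ne z$, with no constraint at $z$.

We construct an instance of M-AUG. For each edge $e$, take $\min\{2,u_e-\bar x_e\}$ *plus copies* of weight $-c_e$ and $\min\{2,\bar x_e\}$ *minus copies* of weight $c_e$. Each copy is an edge on two new nodes, its *ports*, one for each end of $e$. The copies form the perfect matching $M$. Join two ports by an edge of weight $0$ if they belong to the same node $v\ne z$ and have opposite signs, or if both belong to $z$.

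Let $M'$ be a perfect matching of this graph, and let $d$ be the signed sum of the copies in $M\setminus M'$. Then $\bar x+d$ is feasible, and the weight of $M'$ minus the weight of $M$ is $c^Td$. So an improvement of $M$ gives an improvement of $\bar x$.

Conversely, let $\bar x+d$ be a general matching with $c^Td<0$. Give each edge with $d_e\neq0$ the sign of $d_e$. Call a closed walk *admissible* if it uses each edge $e$ at most $|d_e|$ times and changes sign whenever it passes a node other than $z$.

Take $|d_e|$ parallel copies of each edge. Pair plus ends with minus ends at each node $v\ne z$, and pair the ends at $z$ arbitrarily; their number is even. This decomposes $d$ into admissible walks, and one of them has negative signed cost. Take an admissible walk of negative signed cost with the fewest edges. It does not traverse an edge twice in the same direction, since it would then split into two shorter admissible walks. So it uses each edge at most twice, and it corresponds to an alternating circuit that improves $M$.

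The claim now follows from Theorem 3. □

Since the graph is arbitrary, the case $a=0$, $b=u=1$, $c=-1$ shows that one can test in $\mathrm{AC}^1$ whether a given matching has maximum cardinality, and enlarge it if it does not.

## 6. Unique matchings, parity paths, and planar cuts

### 6.1. Unique perfect matchings

We begin with sensitivity analysis.

**Corollary 1.** *Given a minimum weight perfect matching $M$ and an edge $e$, one can find in $\mathrm{AC}^1$ a cheapest perfect matching $M'$ with $e\in M\triangle M'$, or assert that there is none.*

*Proof.* The weights (1) are conservative. So we may take $M'=M\triangle C$, where $C$ is a lightest alternating circuit through $e$. By Theorem 3, compute a shortest path between the ends of $e$ in $G-e$, if there is one. Together with $e$ it forms a lightest circuit through $e$. By (2), this circuit is alternating whenever some alternating circuit contains $e$. □

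**Corollary 2.** *One can decide in $\mathrm{NC}^2$ whether a graph has exactly one perfect matching. More generally, for nonnegative integer weights written in unary, one can decide in $\mathrm{NC}^2$ whether it has exactly one perfect matching of minimum weight.*

*Proof.* For such weights, the determinant procedure of Mulmuley, Vazirani and Vazirani [16] is a deterministic $\mathrm{NC}^2$ algorithm that outputs the minimum weight perfect matching whenever it is unique. Run it, and reject unless the output is a perfect matching $M$. Reject if Theorem 1 finds a cheaper one. Otherwise apply Corollary 1 to all edges in parallel, and accept if and only if none of the resulting matchings has the same weight as $M$. The first statement is the case of equal weights. □

### 6.2. Shortest odd and even paths

Shortest paths of prescribed parity were used by Grötschel and Pulleyblank [8] to separate odd cycle inequalities. The usual reduction to matching starts from a matching that is already optimal, so it now gives a parallel algorithm.

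**Corollary 3.** *In an undirected graph with nonnegative integer weights written in binary, a shortest path of prescribed parity between two distinct nodes $a,b$ can be found in $\mathrm{AC}^1$, if one exists.*

*Proof.* Take two copies $G$ and $G'$ of the graph, and join $v$ to $v'$ for every $v\notin\{a,b\}$. Delete $a'$. Delete $b'$ if an odd path is wanted, and delete $b$ otherwise. Join $a$ to the remaining copy of $b$ by a new edge $e$. Give the added edges weight $0$, so that they form a minimum weight perfect matching.

The alternating circuits through $e$ correspond to the paths of the required parity, and exchanging along such a circuit costs the weight of the path. The proof of Corollary 1 finds a lightest one. □

### 6.3. Cuts in planar graphs

The cuts of a connected plane graph are the Eulerian edge sets of its dual; see Hadlock [10]. Loops of the dual can be treated one at a time. Testing whether a cut has maximum weight is therefore J-AUG in the dual, with $T=\emptyset$ and negated weights. Theorem 3 gives the following.

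**Corollary 4.** *Given a connected plane graph with its dual, integer weights of any sign written in binary, and a cut, one can find a heavier cut, or assert that there is none, in $\mathrm{AC}^1$.*
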